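# A Short Proof of the SCORE Limit under a Corrected Growth Condition

Claude

*Autonomous unpublished manuscript*

Consider choosing the best of many simulated systems subject to stochastic constraints, with the budget divided so that the probability of a wrong choice decays as fast as possible. The main theorem of Pasupathy, Hunter, Pujowidianto, Lee, and Chen [2014] states that, under regularity assumptions, each suboptimal system's share becomes inversely proportional to its *score* as the number of contending systems grows. This growth hypothesis is too weak, as a bivariate normal counterexample shows. Keeping the regularity assumptions, we replace it by the divergence of a series. The new condition is necessary and sufficient whenever at least one system contends, so we obtain the theorem in every instance in which it is true. The series diverges if infinitely many systems are feasible, with dependence allowed between objective and constraints. It also diverges under the original hypothesis if objectives are independent of constraints and the assumed quadratic bounds hold on a box. The proof rests on two short lemmas and uses no Lagrange multipliers.

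Additional Key Words and Phrases: ranking and selection; stochastic constraints; budget allocation; large deviations

## 1. INTRODUCTION

In stochastically constrained ranking and selection, both the objective value and the feasibility of a system must be estimated by simulation. The rate-optimal division of the simulation budget solves a bilevel problem that becomes expensive when there are many systems. The SCORE framework of Pasupathy et al. [2014] approximates it by sampling each suboptimal system in inverse proportion to one number, its score. The justification is their Theorem 4.2, whose conclusion we call the *SCORE limit*.

In this paper, we derive the limit from a simple tradeoff. Hold the decay rate of the error probability fixed and minimize the total sampling effort. Extra effort on the best system is paid for once, but it produces a saving at every contending system. If these savings have an infinite sum, the effort on the best system must grow without bound. Its mean is then effectively known, and each remaining comparison is governed by a score.

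### 1.1. Overview of Questions Answered

Under the regularity assumptions of Pasupathy et al. [2014], recalled in §2.3, we address three questions.

**Q.1** Can the SCORE limit be proved without analyzing the Karush-Kuhn-Tucker (KKT) conditions of the bilevel problem?

**Q.2** Exactly when does the limit hold?

**Q.3** Is it enough, as the original theorem asserts, that the number of contending systems tends to infinity?

We answer Q.1 in §3 and §4.1, where we prove the limit when the series of savings diverges and give explicit conditions for divergence. We answer Q.2 in §4.2 by showing that divergence is also necessary, provided some system contends.

The answer to Q.3 is no (§5), so **the theorem as printed is false, and we prove a corrected statement**. By the necessity result, the correction excludes no instance in which the printed conclusion holds. Pasupathy et al. illustrate their hypothesis with two settings: infinitely many feasible systems, and independent estimators. We recover the first with no added assumption. The second needs a mild condition on the compact set in their assumptions, and §5 shows that this condition cannot simply be dropped.

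### 1.2. Competing Arguments

The only proof known to us of the constrained statement in this generality is the original one, which has a conference precursor in Pujowidianto et al. [2012]. It writes KKT systems for both levels of the problem and differentiates the inner optimizer for three classes of systems. It then compares allocations and inner optimizers across systems by means of quadratic envelopes. Lemmas 3.1 and 4.1 below replace all of these steps, and they never compare two suboptimal systems. Feldman and Hunter [2018] and Applegate et al. [2020] extend SCORE to the different problem of multi-objective selection.

Two of our ingredients have clear precedents.

(i) The sum in Lemma 3.1 is the one in the balance condition of Glynn and Juneja [2004], which also drives the original proof. Chen and Ryzhov [2023] and Bandyopadhyay et al. [2024] compare such a sum with one to decide whether the best system needs more samples.

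(ii) Garivier and Kaufmann [2016, Theorem 5] reduce the allocation problem of unconstrained best-arm identification in exponential families to one scalar equation. Lemma 3.1 is an inequality version of that idea, proved here directly.

What we add is the uniform bound in Lemma 4.1, the resulting short proof, the exact condition, and the counterexamples. No result from the papers above is used in proving our theorems.

## 2. PROBLEM SETTING AND FORMULATION

We first fix the allocation problem, the notation, and the hypotheses.

### 2.1. Problem Statement

Systems $i=1,2,\ldots$ have objective means $h_i\in\mathbb R$ and constraint means $\boldsymbol g_i\in\mathbb R^s$. System $i$ is feasible if $\boldsymbol g_i\le\boldsymbol\gamma$, and system 1 is the feasible system with the smallest objective mean. Let $I_i(u,\boldsymbol y)$ be the joint rate function of the sample means of system $i$. Let $I$ and $J_{1j}$ be the marginal rate functions of the objective and the $j$th constraint of system 1. For $i\ge2$ and $a,b>0$, put

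$$R_i(a,b)=\inf\{aI(x)+bI_i(u,\boldsymbol y):u\le x,\ \boldsymbol y\le\boldsymbol\gamma\}.$$

For the first $r$ systems, Pasupathy et al. [2014] study

$$\text{Problem }\tilde Q:\quad \text{maximize } z\quad\text{s.t.}\quad R_i(\alpha_1,\alpha_i)=z\ \ (2\le i\le r),\quad \sum_{i=1}^r\alpha_i=1,\quad \boldsymbol\alpha>0.$$

Their Problem $Q$ has the further constraints $\alpha_1J_{1j}(\gamma_j)\ge z$ for $j\le s$. Our proofs apply to both problems. Fix either one, and let $(\boldsymbol\alpha^*,z^*)$ be any solution. As in the original statement, a solution is taken to exist for all large $r$.

The score of system $i\ge2$ is $\mathbb S_i=\inf\{I_i(u,\boldsymbol y):u\le h_1,\ \boldsymbol y\le\boldsymbol\gamma\}$. The SCORE limit is the assertion

$$\lim_{r\to\infty}\frac{R_i(\alpha_1^*,\alpha_i^*)}{\alpha_i^*}=\mathbb S_i\qquad\text{for every }i\ge2. \tag{1}$$

### 2.2. Notational Conventions

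Vector inequalities are componentwise, $x_+=\max(x,0)$, and a *box* is a product of compact intervals. We shift the objective so that $h_1=0$. For $i\ge2$, define

$$\phi_i(x)=\inf\{I_i(u,\boldsymbol y):u\le x,\ \boldsymbol y\le\boldsymbol\gamma\},$$

so that $\mathbb S_i=\phi_i(0)$. System $i$ *contends* if $\phi_i$ is not constant on $[0,\infty)$, and $\mathcal K$ denotes the set of contending systems. Remark 3.2 identifies $\mathcal K$ with the set $\Gamma^*\cup\mathcal S_w^*$ of Pasupathy et al. [2014]. Their Theorem 4.2 thus asserts (1) whenever $\mathcal K$ is infinite.

### 2.3. Assumptions

The following are in force throughout. Assumption 1 collects what we need from Assumptions 1–4 of Pasupathy et al. [2014]. Assumptions 2, 3, and 4 come from their Assumptions 5, 6, and 7.

ASSUMPTION 1. *Each rate function is the Legendre transform of a limiting cumulant generating function that is finite, smooth, and strictly convex near the origin, and whose gradient at the origin is the mean. Each $I_i$ is finite near $(0,\boldsymbol\gamma)$, and $g_{1j}<\gamma_j$ for all $j$.*

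ASSUMPTION 2. *For some $\epsilon>0$, we have $|h_i|>\epsilon$ and $|g_{ij}-\gamma_j|>\epsilon$ for all $i\ge2$ and $j\le s$.*

ASSUMPTION 3. *A compact set $\mathcal C$ contains all the points $(h_i,\boldsymbol g_i)$ and $(h_i,\boldsymbol\gamma)$.*

ASSUMPTION 4. *There are constants $0<c_1\le c_2<\infty$ such that, for all $i\in\{1\}\cup\mathcal K$ and $\boldsymbol v\in\mathcal C$,*

$$c_1\|\boldsymbol v-(h_i,\boldsymbol g_i)\|^2\le I_i(\boldsymbol v)\le c_2\|\boldsymbol v-(h_i,\boldsymbol g_i)\|^2.$$

We record three elementary consequences.

(a) Each rate function is nonnegative and convex, with compact level sets [Dembo and Zeitouni 1998, Lemma 2.3.9]. It vanishes exactly at the mean, since its zeros are the subgradients of the generating function at the origin. In particular, $I$ is positive and nondecreasing on $(0,\infty)$. If $\Lambda$ is the generating function for $I$, every small $x$ equals $\Lambda'(\theta)$ for some $\theta$ that tends to zero with $x$. Since $\Lambda\ge0$,

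$$0\le I(x)=\theta x-\Lambda(\theta)\le\theta x=o(|x|)\qquad(x\to0). \tag{2}$$

We decrease $\epsilon$ if necessary so that $I$ is finite and continuous on $[0,\epsilon]$.

(b) Each $\phi_i$ is convex and nonincreasing. It is finite on an open half-line containing $[0,\infty)$, and hence continuous there. Also $\phi_i(\epsilon)>0$, because by Assumption 2 the closed set $\{u\le\epsilon,\ \boldsymbol y\le\boldsymbol\gamma\}$ does not contain the mean of system $i$.

(c) Put $M=\operatorname{diam}\mathcal C$ and $B=c_2M^2$. Then $\epsilon<|h_i|\le M$ for $i\ge2$. For $i\in\mathcal K$ we have $I_i\le B$ on $\mathcal C$, and so $\mathbb S_i\le I_i(0,\boldsymbol\gamma)\le B$.

## 3. A ONE-PARAMETER VIEW OF THE OPTIMAL BUDGET ALLOCATION

In the definition of $R_i$, minimize first over $(u,\boldsymbol y)$. A negative $x$ is no better than $x=0$, so

$$R_i(a,b)=\inf_{x\ge0}\{aI(x)+b\phi_i(x)\}. \tag{3}$$

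Every point to the right of a given $x\ge0$ costs at least $aI(x)$, and every point to its left costs at least $b\phi_i(x)$. The point $0$ costs $b\,\mathbb S_i$. Therefore

$$\min\{aI(x),\,b\phi_i(x)\}\le R_i(a,b)\le b\,\mathbb S_i\qquad(x\ge0). \tag{4}$$

Taking $x=\epsilon$ shows that $R_i>0$. Since $R_i$ is homogeneous of degree one, the substitution $\boldsymbol n=\boldsymbol\alpha/z$ turns Problem $\tilde Q$ into

$$\text{minimize }\sum_{i=1}^r n_i\quad\text{s.t.}\quad R_i(n_1,n_i)=1\ \ (2\le i\le r),\quad\boldsymbol n>0. \tag{5}$$

For Problem $Q$, we add the constraints $n_1J_{1j}(\gamma_j)\ge1$. Write $\boldsymbol n^*=\boldsymbol\alpha^*/z^*$. The SCORE limit (1) then says that $1/n_i^*\to\mathbb S_i$.

We will compare $\boldsymbol n^*$ with an explicit feasible vector. Let $t_0$ be the largest of the numbers $1/I(\epsilon)$ and $1/J_{1j}(\gamma_j)$, $j\le s$. For $t\ge t_0$, define

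$$m_i(t)=\max_{0\le x\le\epsilon}\frac{1-tI(x)}{\phi_i(x)},\qquad w_i(t)=\frac{I(x_i(t))}{\phi_i(x_i(t))},$$

where $x_i(t)$ attains the maximum. None of these quantities depends on $r$. Taking $x=0$ gives $m_i(t)\ge1/\mathbb S_i$. Moreover,

$$tI(x)+m_i(t)\phi_i(x)\ge1\quad\text{for all }x\ge0,\text{ with equality at }x=x_i(t). \tag{6}$$

For $x\le\epsilon$ this is the definition of $m_i(t)$, and for $x>\epsilon$ the first term is already at least one.

Thus $R_i(t,m_i(t))=1$. In words, $m_i(t)$ is the effort that system $i$ needs when system 1 receives $t$. The next lemma shows that $w_i(t)$ is the marginal saving at system $i$ from raising $t$.

LEMMA 3.1. *Let $t\ge t_0$. If $R_i(a,b)=1$, then*

$$b-m_i(t)\ge(t-a)\,w_i(t). \tag{7}$$

*Consequently,*

$$(t-n_1^*)\Big(\sum_{i=2}^r w_i(t)-1\Big)\le0. \tag{8}$$

PROOF. At $x=x_i(t)$, (3) and (6) give

$$aI(x)+b\phi_i(x)\ge1=tI(x)+m_i(t)\phi_i(x).$$

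Dividing by $\phi_i(x)>0$ yields (7). The vector $(t,m_2(t),\ldots,m_r(t))$ is feasible for (5), also with the added constraints of Problem $Q$. Optimality of $\boldsymbol n^*$ and then (7) give

$$t-n_1^*\ \ge\ \sum_{i=2}^r\big(n_i^*-m_i(t)\big)\ \ge\ (t-n_1^*)\sum_{i=2}^r w_i(t).\qquad\square$$

*Remark 3.2.* If $i\notin\mathcal K$, the only minimizer in (3) is $x=0$. If $i\in\mathcal K$, convexity gives $\phi_i(x)\le\mathbb S_i-cx$ for some $c>0$ and all small $x>0$, so by (2) the point $0$ is not a minimizer. Hence

$$w_i(t)>0\iff i\in\mathcal K. \tag{9}$$

Pasupathy et al. [2014] define $\Gamma^*\cup\mathcal S_w^*$ as the set of systems for which the constraint $u\le x$ has a nonzero multiplier. That multiplier is $-aI'(x)$ at the minimizer, so their set is $\mathcal K$.

## 4. THE LIMITING FORM OF THE OPTIMAL BUDGET ALLOCATION

Our growth condition is

$$\sum_{i=2}^\infty w_i(t)=\infty\qquad\text{for every }t\ge t_0. \tag{D}$$

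By (9), the original hypothesis says only that this series has infinitely many nonzero terms.

### 4.1. Allocations to Suboptimal Systems

To verify (D) in concrete settings, we show that a fixed proportional drop in $\phi_i$ guarantees a fixed saving.

LEMMA 4.1. *Fix $0<p<q$, $\kappa\in[0,1)$, and $t\ge t_0$. There is a constant $c>0$ such that $w_i(t)\ge c$ for every $i\ge2$ with $\phi_i(q)\le\kappa\phi_i(p)$.*

PROOF. By (2), choose $\delta\in(0,p]$ with $tI(2\delta)<(1-\kappa)\delta/q$. This choice does not depend on $i$. We claim that $x_i(t)>\delta$.

Suppose not, and write $f=m_i(t)\phi_i$. The equality in (6) gives $f(\delta)\le f(x_i(t))\le1$, and therefore $f(q)\le\kappa f(p)\le\kappa$. Put $\lambda=\delta/q$. Since $2\delta\ge(1-\lambda)\delta+\lambda q$ and $f$ is nonincreasing and convex,

$$f(2\delta)\le(1-\lambda)+\lambda\kappa=1-(1-\kappa)\delta/q.$$

Hence $tI(2\delta)+f(2\delta)<1$, which contradicts (6) and proves the claim.

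Finally, $\phi_i(q)\le\kappa\,\mathbb S_i<\mathbb S_i$, so $i\in\mathcal K$ and $\phi_i(x_i(t))\le\mathbb S_i\le B$. Thus $w_i(t)\ge I(\delta)/B$. $\square$

We can now prove the main result.

THEOREM 4.2. *Under Assumptions 1–4, the following hold for both Problem $\tilde Q$ and Problem $Q$.*

*(i) Condition (D) implies the SCORE limit (1).*

*(ii) If infinitely many systems are feasible, then (D), and hence (1), holds.*

*(iii) Suppose $\mathcal K$ is infinite and each system's objective estimator is independent of its vector of constraint estimators. Suppose also that, for some $\eta>0$, the set $\mathcal C$ contains the segments $[h_i-\eta,h_i]\times\{\boldsymbol g_i\}$ for $i\in\mathcal K$, as it does if it is a box. Then (D), and hence (1), holds.*

PROOF. *Proof of part (i).* Fix $t\ge t_0$. For large $r$, the sum in (8) exceeds one, so $n_1^*\ge t$. Thus $n_1^*\to\infty$.

Now fix $x\in(0,\epsilon]$. Once $n_1^*I(x)>1$, the bounds (4) and the equation $R_i(n_1^*,n_i^*)=1$ give

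$$\phi_i(x)\le\frac1{n_i^*}\le\mathbb S_i\qquad(2\le i\le r). \tag{10}$$

Let $r\to\infty$ and then $x\downarrow0$. Since $\phi_i$ is continuous at $0$, we obtain $1/n_i^*\to\mathbb S_i$.

*Proof of part (ii).* A feasible system $i\ge2$ has $\phi_i(M)=0$. Apply Lemma 4.1 with $p=\epsilon$, $q=M$, and $\kappa=0$.

*Proof of part (iii).* Independence gives $I_i(u,\boldsymbol y)=I_i(u,\boldsymbol g_i)+I_i(h_i,\boldsymbol y)$. So $\phi_i(x)$ equals $I_i(\min\{x,h_i\},\boldsymbol g_i)$ plus a constant, and every $i\in\mathcal K$ has $h_i>\epsilon$. A box $\mathcal C$ contains $[0,h_i]\times\{\boldsymbol g_i\}$, which justifies the claim about boxes.

We may assume $\eta<\epsilon$. Put $p=\epsilon-\eta$. For $i\in\mathcal K$, we have $p<h_i-\eta$ and $\phi_i(p)\le B$, so

$$\phi_i(p)-\phi_i(M)=I_i(p,\boldsymbol g_i)\ge I_i(h_i-\eta,\boldsymbol g_i)\ge c_1\eta^2\ge\frac{c_1\eta^2}{B}\,\phi_i(p).$$

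Apply Lemma 4.1 with $q=M$ and $\kappa=1-c_1\eta^2/B$. $\square$

The allocation rule, which is Theorem 4.3 of Pasupathy et al. [2014], follows under the corrected hypothesis.

COROLLARY 4.3. *Under Assumptions 1–4 and (D), for all $i,k\ge2$,*

$$\frac{\alpha_i^*}{\alpha_k^*}\to\frac{\mathbb S_k}{\mathbb S_i}\qquad\text{and}\qquad\frac{\alpha_i^*}{\alpha_1^*}\to0.$$

*If $\mathcal C$ also contains a point $(-\eta,\boldsymbol\gamma)$ with $\eta>0$, the convergence in (1) is uniform over $2\le i\le r$.*

PROOF. The two limits follow from $n_i^*\to1/\mathbb S_i$ and $n_1^*\to\infty$. Under the added condition, $\phi_i(-\eta)\le B$ for $i\in\mathcal K$, so convexity gives $\mathbb S_i-\phi_i(x)\le Bx/\eta$ for $x\ge0$. For $i\notin\mathcal K$, this difference is zero. Now apply (10). $\square$

### 4.2. The Best Feasible System and the Converse

Lemma 3.1 also shows that (D) cannot be weakened. If $\mathcal K$ is empty, (3) makes (1) an identity for every $r$, so we exclude that case.

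THEOREM 4.4. *Under Assumptions 1–4, if $\mathcal K$ is nonempty, the following are equivalent: (i) condition (D); (ii) the SCORE limit (1); (iii) $\alpha_1^*/z^*\to\infty$.*

PROOF. Theorem 4.2 shows that (i) implies (ii).

*Proof that (ii) implies (iii).* Fix $k\in\mathcal K$ and $t\ge t_0$. By (7) and $m_k(t)\ge1/\mathbb S_k$,

$$(t-n_1^*)\,w_k(t)\le n_k^*-1/\mathbb S_k\to0.$$

Since $w_k(t)>0$ by (9), we have $\liminf n_1^*\ge t$. As $t$ is arbitrary, $n_1^*\to\infty$.

*Proof that (iii) implies (i).* Suppose $\sum_iw_i(t_1)<\infty$ for some $t_1\ge t_0$. For $t>t_1$, apply (7) at $t$ to the pair $(t_1,m_i(t_1))$, and at $t_1$ to the pair $(t,m_i(t))$. This gives

$$(t-t_1)\,w_i(t)\le m_i(t_1)-m_i(t)\le(t-t_1)\,w_i(t_1).$$

Hence $w_i(t)\le\min\{w_i(t_1),\,m_i(t_1)/(t-t_1)\}$. By dominated convergence, $\sum_{i\ge2}w_i(t)<1$ for some $t$. Then (8) gives $n_1^*\le t$ for all $r$, so (iii) fails. $\square$

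## 5. GAUSSIAN EXAMPLES

We now show that an infinite $\mathcal K$ does not imply (1). In both examples, the observations are i.i.d. bivariate normal, there is one constraint with $\gamma=0$, and Assumption 2 holds with $\epsilon=3/4$.

*Example 5.1 (Correlated estimators).* Give every system unit variances and correlation $1/2$, so that $I(x)=x^2/2$ and

$$I_i(u,y)=\tfrac12(y-g_i)^2+\tfrac23\big(u-h_i-\tfrac12(y-g_i)\big)^2.$$

Let the means be $(0,-1)$ for system 1, $(1,-1)$ for system 2, and $(1+e_i,2)$ for $i\ge3$, where $0<e_i\le1$. All seven assumptions of Pasupathy et al. [2014] hold, with any sufficiently large box as $\mathcal C$. For $x\ge0$,

$$\phi_2(x)=\tfrac12(1-x)_+^2,\qquad \phi_i(x)=2+\tfrac23(e_i-x)_+^2\quad(i\ge3).$$

The first formula holds because, for $u\le1$, the minimizing $y=-1+(u-1)/2$ is already negative. For the second, minimizing over $u\le x$ leaves $\frac12(y-2)^2+\frac23(e_i+y/2-x)_+^2$, which is decreasing on $y\le0$. Thus every system $i\ge2$ contends.

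We have $R_2(a,b)=ab/(2(a+b))$, and $2b\le R_i(a,b)\le(2+\frac23e_i^2)b$ for $i\ge3$. Every feasible vector of (5) therefore satisfies

$$\frac1{n_1}+\frac1{n_2}=\frac12,\qquad \frac12-\frac{e_i^2}{6}\le n_i\le\frac12\quad(i\ge3). \tag{11}$$

In particular, $n_1>2=1/J_{11}(0)$, so Problems $Q$ and $\tilde Q$ coincide. A solution exists for every $r$ by compactness, because the coordinates are bounded away from zero and each $R_i$ is concave, hence continuous, on $(0,\infty)^2$.

Now take $e_i=1/i$. Since $t_0=32/9<4$, we may compare $\boldsymbol n^*$ with the feasible vector $(4,m_2(4),\ldots,m_r(4))$. By (11), $m_2(4)=4$ and

$$n_1^*+n_2^*\le8+\frac16\sum_{i\ge3}\frac1{i^2}<9.$$

Together with $1/n_1^*+1/n_2^*=1/2$, this forces both $n_1^*$ and $n_2^*$ to lie in $(3,6)$. Hence, for every $r\ge3$,

$$\frac{R_2(\alpha_1^*,\alpha_2^*)}{\alpha_2^*}<\frac13<\frac12=\mathbb S_2,\qquad \frac{\alpha_2^*}{\alpha_3^*}>6>\frac{112}{27}=\frac{\mathbb S_3}{\mathbb S_2}.$$

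These inequalities contradict Theorems 4.2 and 4.3 of Pasupathy et al. [2014] as printed.

The step that fails is the inclusion $x_{1i}^*\in(x_i^\ell,x_i^u)$ in the proof of their Theorem 4.1(iv). It would bound the minimizer in (3) below by a fixed positive multiple of $\alpha_i^*/\alpha_1^*$. Here that ratio exceeds $1/18$, while the minimizer is at most $1/i$ for $i\ge3$.

For a general sequence $(e_i)$, minimizing the left side of (6) gives

$$x_i(t)=\frac{4m_i(t)\,e_i}{3t+4m_i(t)}\qquad(i\ge3),$$

where $1/3\le m_i(t)\le1/2$ by (11). For fixed $t$, the saving $w_i(t)$ therefore lies between two positive multiples of $e_i^2$. By Theorem 4.4, the SCORE limit holds in this family if and only if $\sum_ie_i^2=\infty$.

*Example 5.2 (The condition on $\mathcal C$ in Theorem 4.2(iii)).* Give systems 1 and 2 the same means as before, with identity covariance. For $i\ge3$, take mean $(1,2)$ and independent coordinates with variances $i^2$ and $1$.

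Let $\mathcal C$ be the quadrilateral with vertices $(0,-1)$, $(1,-1)$, $(1,2)$, and $(0,0)$. On $\mathcal C$ we have $|u-1|\le|y-2|/2$, so Assumption 4 holds with $c_1=2/5$ and $c_2=1/2$. The functions $I$ and $\phi_2$ are unchanged, and

$$\phi_i(x)=2+\frac{(1-x)_+^2}{2i^2}\qquad(i\ge3).$$

Every system $i\ge2$ contends, and (11) holds with $e_i=1/i$. The calculation in Example 5.1 shows that (1) fails again.

## 6. CONCLUDING REMARKS

Under Assumptions 1–4, the SCORE limit depends on the total saving that the contending systems obtain from a better estimate of system 1. Counting contenders is an adequate substitute when each contributes a fixed amount, as feasible systems do. With correlation, an infeasible system can be well separated from system 1 and from the constraint boundary, yet contribute almost nothing. The correction does not affect problem sequences with a positive fraction of feasible systems, such as those in the experiments of Pasupathy et al. [2014].

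Our results concern static allocations with known rate functions. They give no error exponent for a sequential procedure that estimates the scores. Li and Wan [2026] show, in unconstrained selection, that a procedure can converge to a rate-optimal allocation without attaining its rate.
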